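# An elementary proof of the Shmoys–Tardos theorem for the generalized assignment problem

Claude

*Autonomous unpublished manuscript*

In the generalized assignment problem, job $j$ uses $p_{ij}\geq 0$ time units and costs $c_{ij}$ if it is placed on machine $i$, and machine $i$ has $T_i$ time units available. Shmoys and Tardos proved that if there is a fractional assignment of cost at most $C$ that respects these bounds and uses only pairs with $p_{ij}\leq t_i$, then there is a schedule of cost at most $C$ that loads each machine $i$ to at most $T_i+t_i$. We give a short proof in which overloaded machines raise their prices until jobs leave. A single inequality shows both that this process stops and that the cost is small enough. No matching theory, extreme points or linear algebra are used.

We also show that, for rational data, a suitable choice of price increments makes the process run in polynomial time. This recovers the algorithm of Shmoys and Tardos's main result, which finds a schedule of cost at most $C$ with loads at most $2T_i$ or proves that no schedule has cost at most $C$ and loads at most $T_i$. No linear program is solved.

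*Key words:* Generalized assignment problem, unrelated parallel machines, approximation algorithms, auction algorithms.

## 1. Introduction

An instance of the generalized assignment problem has $n$ jobs and $m$ machines. A *schedule* places each job on one machine. Placing job $j$ on machine $i$ adds $c_{ij}$ to the *cost* of the schedule and $p_{ij}\geq 0$ to the *load* of the machine. We are given a budget $C$ and capacities $T_i\geq 0$, and we seek a schedule that respects all of them. The costs may have either sign.

Lenstra, Shmoys and Tardos [9] show that, in the absence of costs, a vertex of the linear relaxation can be rounded so that each capacity is exceeded by at most the length of one job. Shmoys and Tardos [13] obtain the same bound with no increase in cost. They sort the fractional jobs on each machine, cut them into unit slots, and apply the integrality of the bipartite matching polytope. A variant that Saha and Srinivasan [12] attribute to a referee replaces the slots by constraints on prefix sums.

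Lau, Ravi and Singh [8, Section 3.2] give a second proof, by iterative relaxation: they repeatedly compute a vertex, and count its nonzero coordinates to find a load constraint that can be discarded. The simplest earlier proof that we know is of this kind. It is obtained by specializing Theorem 9 of Linhares, Olver, Swamy and Zenklusen [10] to a partition matroid, and it discards the constraint of machine $i$ once the sum of $1-x_{ij}$ over its remaining jobs is at most 1. Each of these proofs rests on the structure of the vertices of a polytope, and each needs a polynomial-time linear programming algorithm to obtain the full algorithmic result.

We prove the theorem of [13] without either tool. Every machine charges a price per unit of time, and an overloaded machine raises its price until one of its jobs prefers to leave. A machine that is over capacity by more than one job is still full after a job leaves, so only full machines ever charge anything. The theorem follows by comparing what the jobs pay with what they would pay in a fractional assignment. This argument, given in Section 2, involves no sorting, no auxiliary graph and no rank count, and it never modifies the fractional assignment.

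Section 3 makes the same process polynomial, at the expense of one further lemma. If a linear programming algorithm is taken as given, then the earlier proofs need no such extra step. The gain in that section is therefore that the whole result, including its running time, is derived from first principles. We do not revisit the extensions in [13] to job multiplicities, variable speeds or mean completion time.

Price adjustment is an old idea, and we borrow from several sources. The approximate optimality condition and the halving of $\varepsilon$ come from the auction algorithm of Bertsekas [1], and the alternation of moves and price increases resembles the method of Goldberg and Tarjan [6]. Plotkin, Shmoys and Tardos [11] use prices of the same form to solve the relaxation approximately. Bounding ascending prices by comparison with another price vector is standard in auction theory; see Demange, Gale and Sotomayor [4].

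The closest earlier algorithms are the following. Dean, Goemans and Immorlica [3] give a proposal algorithm that overloads each machine by at most one job, and so obtain an analogue of [13] with preference lists in place of costs. Kawase and Iwasaki [7] treat stable matchings with budgets in a similar spirit. Chakrabarty and Goel [2] give a primal–dual algorithm for budgeted allocation in which agents that overspend lower their bids. Gairing, Monien and Woclaw [5] give a combinatorial 2-approximation algorithm for the makespan, without costs. We are not aware of an earlier price-based proof of the theorem with its exact cost bound.

## 2. The main result

Let $t_i\geq 0$, $i=1,\dots,m$, be given, and call a pair $(i,j)$ *allowed* if $p_{ij}\leq t_i$. The relaxation is

$$
\begin{aligned}
\mathrm{LP}:\quad & \sum_{i,j} c_{ij}x_{ij}\leq C,\\
& \sum_{i} x_{ij}=1 && \text{for } j=1,\dots,n,\\
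& \sum_{j} p_{ij}x_{ij}\leq T_i && \text{for } i=1,\dots,m,\\
& x_{ij}\geq 0 && \text{for all } i,j,\\
& x_{ij}=0 && \text{if } (i,j) \text{ is not allowed}.
\end{aligned}
$$

Theorem 2.1 of [13] is the case of the following statement in which all $T_i$ are equal and all $t_i$ are equal.

**Theorem 2.1.** *Suppose that* LP *is feasible. Then some schedule has cost at most $C$ and gives each machine $i$ load at most $T_i+t_i$.*

We use only allowed pairs. By changing the unit of time on each machine, we may take $t_i=1$. (A machine with $t_i=0$ always has load 0 and needs no rescaling.) Write $L_i$ for the load of machine $i$ in the current schedule, so that $\sum_i L_i\leq n$. Call machine $i$ *overloaded* if $L_i>T_i+1$.

Given *prices* $y=(y_1,\dots,y_m)\geq 0$, let

$$u_j(y)=\min\{c_{ij}+y_ip_{ij} : (i,j) \text{ allowed}\},$$

and call a machine that attains this minimum *best* for job $j$. The function $u_j$ is nondecreasing in each price. If $x$ is feasible for LP, then $u_j(y)\leq\sum_i x_{ij}(c_{ij}+y_ip_{ij})$, since a minimum is at most an average. Summing over the jobs gives

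$$g(y):=C+\sum_i y_iT_i-\sum_j u_j(y)\geq 0\qquad\text{for all } y\geq 0. \tag{1}$$

This is the only use that we make of feasibility.

**The price algorithm.**

*Step 1.* Set $y=0$ and place each job on a best machine.

*Step 2.* If no machine is overloaded, stop. Otherwise choose an overloaded machine $i$.

*Step 3.* If machine $i$ holds a job for which it is not best, move that job to a best machine. Otherwise increase $y_i$. Return to Step 2.

The size of the increases will be specified later. Let $s_i$ denote the most recent increase of $y_i$, with $s_i=0$ if there has been none. While the prices stay fixed, each job moves at most once, so the algorithm stops if the number of increases is finite.

**Lemma 2.2.** *Throughout the price algorithm:*

(a) *if $y_i>0$, then $L_i\geq T_i$;*

(b) *if job $j$ is on machine $i$, then $c_{ij}+(y_i-s_i)p_{ij}\leq u_j(y)$.*

**Proof.** A machine raises its price or loses a job only when its load exceeds $T_i+1$, and a job has length at most 1. This gives (a).

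The inequality in (b) holds when job $j$ is placed on machine $i$, which is then best for it. It holds after each increase of $y_i$, because machine $i$ was best for all of its jobs at the old price $y_i-s_i$, and $u_j$ has not decreased. An increase of any other price can only raise its right-hand side. □

Summing (b) over the jobs and using the definition of $g$, we find that the current schedule always satisfies

$$\mathrm{cost}+\sum_i y_i(L_i-T_i)+g(y)\;\leq\; C+\sum_i s_iL_i. \tag{2}$$

By (a) and (1), every term on the left other than the cost is nonnegative.

**Proof of Theorem 2.1.** There are finitely many schedules, so we can choose $\varepsilon>0$ such that none has cost in the interval $(C,C+n\varepsilon]$. Run the price algorithm with every increase equal to $\varepsilon$. The right-hand side of (2) is then at most $C+n\varepsilon$. Hence the cost is always at most $C+n\varepsilon$, and therefore at most $C$.

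When $y_i$ is about to be increased, we have $L_i-T_i>1$, so (2) gives $y_i\leq C+n\varepsilon-\mathrm{cost}$. Since the cost takes finitely many values, the prices are bounded. The algorithm therefore stops, and then no machine is overloaded. □

If all costs are 0 and $C=0$, then we may take $\varepsilon=1$, and the proof shows that each price is increased at most $n+1$ times. For general costs $\varepsilon$ may have to be very small, which is the reason for the next section.

**Remark.** The arguments of this paper remain valid if further pairs are declared not allowed, provided that LP remains feasible. Given any feasible $x$, vertex or not, we may thus allow only the pairs with $x_{ij}>0$. As in [13], job $j$ is then placed on machine $i$ whenever $x_{ij}=1$.

## 3. Finding the schedule in polynomial time

We now suppose that the data are rational, and scale the costs so that $C$ and all $c_{ij}$ are integers. If some job has no allowed machine, then LP is infeasible, so we assume that each job has one. Let $G=\max\{1,g(0)\}$, where $g(0)=C-\sum_j u_j(0)$; this is an integer computed directly from the input.

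**Theorem 3.1.** *For rational data, one can in polynomial time either find a schedule of cost at most $C$ that gives each machine $i$ load at most $T_i+t_i$, or establish that* LP *is infeasible. The algorithm makes $O(mn\log^2(2nG))$ price increases.*

We shall run the price algorithm several times, and use the final prices of one run as a guess for those of the next. A price takes large steps while it is far below its guess, and steps of size $\varepsilon$ once it is close. More precisely, for $\varepsilon>0$ and a vector $z$, let $\mathrm{Run}(\varepsilon,z)$ denote the price algorithm, started from $y=0$, in which each increase of $y_i$ has size

$$\max\Big\{\varepsilon,\ \frac{z_i-y_i}{5n}\Big\}.$$

Assume until further notice that LP is feasible. The guesses will approach the numbers

$$h_i=\inf_{w\geq 0}\,\big(w_i+2g(w)\big),\qquad i=1,\dots,m,$$

which appear only in the analysis. By (1), we have $0\leq h_i\leq 2g(0)\leq 2G$.

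**Lemma 3.2.** *Suppose that* LP *is feasible and that $z_i\leq h_i+4n\varepsilon$ for all $i$. Then, throughout $\mathrm{Run}(\varepsilon,z)$:*

(i) $\mathrm{cost}+\tfrac12 g(y)\leq C+n\varepsilon$;

(ii) $y_i\leq h_i+2n\varepsilon$ *for all $i$.*

**Proof.** Fix any $w\geq 0$ and put $\delta=\varepsilon+g(w)/(2n)\geq\varepsilon$. By hypothesis, $z_k-w_k\leq 2g(w)+4n\varepsilon=4n\delta$ for every machine $k$. If $s_k>\varepsilon$, then the rule for increases gives $z_k-y_k=(5n-1)s_k\geq 4ns_k$. Consequently, at all times,

$$s_k\leq\delta\quad\text{whenever } y_k\geq w_k. \tag{3}$$

Taking $w$ to be the current $y$, we get $\sum_k s_kL_k\leq n\varepsilon+\tfrac12 g(y)$, and (i) follows from (2).

For (ii), let $w$ be arbitrary again. Let $A=\{k: y_k\geq w_k\}$, and let $v$ be the coordinatewise maximum of $y$ and $w$. Every job satisfies $u_j(v)\geq u_j(w)$. For a job $j$ on a machine $k\in A$, Lemma 2.2(b) and (3) give

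$$u_j(v)\geq u_j(y)\geq c_{kj}+(y_k-\delta)p_{kj}\geq u_j(w)+(y_k-w_k-\delta)p_{kj}.$$

Summing over all jobs, and applying (1) to $v$, we obtain

$$0\leq g(v)\leq g(w)+n\delta-\sum_{k\in A}(y_k-w_k)(L_k-T_k).$$

Each term of the last sum is nonnegative by Lemma 2.2(a). Hence an overloaded machine $i$ has $y_i\leq w_i+g(w)+n\delta$. If its price is now increased, then by (3) either the new price is below $w_i$ or the increase is at most $\delta$. In both cases the new price is at most

$$w_i+g(w)+2n\delta=w_i+2g(w)+2n\varepsilon.$$

Taking the infimum over $w$ shows that (ii) holds after every increase. It also holds initially, since $h_i\geq 0$. □

**The scaling algorithm.**

*Step 1.* Set $\varepsilon=G$ and $z=0$.

*Step 2.* Perform $\mathrm{Run}(\varepsilon,z)$. If its schedule has cost at most $C$, output that schedule and stop.

*Step 3.* Replace $z$ by the final prices of the run, halve $\varepsilon$, and return to Step 2.

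**Proof of Theorem 3.1.** We show by induction that each run begins with $\varepsilon\geq 1/(2n)$ and

$$h_i-8n\varepsilon\leq z_i\leq h_i+4n\varepsilon\qquad\text{for } i=1,\dots,m. \tag{4}$$

This is true of the first run, since $0\leq h_i\leq 2G$.

Consider a run for which it is true. Initially $z_i-y_i=z_i\leq 6nG$, and while this difference is positive, each increase of $y_i$ removes at least a fraction $1/(5n)$ of it. After $\lceil 5n\ln(12n^2G)\rceil$ increases it is therefore at most $1/(2n)\leq\varepsilon$. By Lemma 3.2(ii) and (4), $y_i$ never exceeds $z_i+10n\varepsilon$, so at most $10n+1$ more increases can follow. Thus the run stops after $O(mn\log(2nG))$ increases, with no machine overloaded.

Suppose that its cost exceeds $C$, and so is at least $C+1$. Then Lemma 3.2(i) gives $1+\tfrac12g(y)\leq n\varepsilon$ for the final prices $y$. It follows that $\varepsilon\geq 1/n$, and that $h_i\leq y_i+2g(y)\leq y_i+4n\varepsilon$. Together with Lemma 3.2(ii), this yields

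$$h_i-4n\varepsilon\leq y_i\leq h_i+2n\varepsilon,$$

which is (4) for the next run. The induction is complete. Since a run can fail only if $\varepsilon\geq 1/n$, the required schedule is found within $\log_2(nG)+2$ runs.

Finally, we drop the assumption that LP is feasible. The bounds above on the number of runs and of increases depend only on the input. If either is exceeded, we halt and report, correctly, that LP is infeasible. Any schedule that is output has the required cost and loads by construction. At most $n$ moves occur at any one price vector of a run. After $r$ halvings and a total of $R$ increases, each price is an integer multiple of $2^{-r}(5n)^{-R}$ and is at most $RG$. All numbers therefore have polynomial length, and the running time is polynomial. □

**Corollary 3.3.** *For rational data, one can in polynomial time either find a schedule of cost at most $C$ that gives each machine $i$ load at most $2T_i$, or establish that no schedule has cost at most $C$ and load at most $T_i$ on each machine $i$.*

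**Proof.** Apply Theorem 3.1 with $t_i=T_i$. A schedule that respects the budget and the capacities uses only allowed pairs, and so is a feasible solution of LP. □

The bound in Theorem 3.1 depends on the size of the costs through $\log G$. We do not know whether some other rule for the increases makes their number polynomial in $m$ and $n$ alone.

## References

[1] D.P. Bertsekas, "The auction algorithm: a distributed relaxation method for the assignment problem," *Annals of Operations Research* 14 (1988) 105–123.

[2] D. Chakrabarty and G. Goel, "On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP," *SIAM Journal on Computing* 39 (2010) 2189–2211.

[3] B.C. Dean, M.X. Goemans and N. Immorlica, "The unsplittable stable marriage problem," in: *Proceedings of the 4th IFIP International Conference on Theoretical Computer Science* (2006) pp. 65–75.

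[4] G. Demange, D. Gale and M. Sotomayor, "Multi-item auctions," *Journal of Political Economy* 94 (1986) 863–872.

[5] M. Gairing, B. Monien and A. Woclaw, "A faster combinatorial approximation algorithm for scheduling unrelated parallel machines," *Theoretical Computer Science* 380 (2007) 87–99.

[6] A.V. Goldberg and R.E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Mathematics of Operations Research* 15 (1990) 430–466.

[7] Y. Kawase and A. Iwasaki, "Near-feasible stable matchings with budget constraints," arXiv:1705.07643 (2017).

[8] L.C. Lau, R. Ravi and M. Singh, *Iterative Methods in Combinatorial Optimization* (Cambridge University Press, Cambridge, 2011).

[9] J.K. Lenstra, D.B. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming* 46 (1990) 259–271.

[10] A. Linhares, N. Olver, C. Swamy and R. Zenklusen, "Approximate multi-matroid intersection via iterative refinement," arXiv:1811.09027 (2018).

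[11] S.A. Plotkin, D.B. Shmoys and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Mathematics of Operations Research* 20 (1995) 257–301.

[12] B. Saha and A. Srinivasan, "A new approximation technique for resource-allocation problems," arXiv:1001.1470 (2010, later revised).

[13] D.B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming* 62 (1993) 461–474.
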